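\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathbb{G}_{\mathscr{C}}^N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Scale-free State Synchronization of at Most Weakly Unstable
Agents with Input Saturation -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global regulated state
synchronization theorems of Liu, Saberi, Stoorvogel and Nojavanzadeh.
The agents are identical, stabilizable and detectable linear systems
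with saturating inputs and no eigenvalues in the open right half plane.
They exchange protocol variables over a fixed directed graph in which
every agent is reachable from the exosystem. We show that the scheduling
parameter of each agent is eventually nondecreasing. Its gain therefore
converges, and synchronization follows from linear stability. The proof
covers full- and partial-state coupling, and any continuous,
nondecreasing and stabilizing family of positive semidefinite solutions
of the design equation. Such a family always exists under these
assumptions. The semi-global theorems are proved as well.
\end{abstract}

\section{Introduction}

In regulated state synchronization of a multi-agent system (MAS), all
agents must track a trajectory generated by an exosystem. The agents
considered here are non-introspective, which means that they have only
relative measurements. A protocol is called scale-free if it is designed
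from the agent model alone and then works for networks of every size.

For agents with input saturation, Liu, Saberi, Stoorvogel and
Nojavanzadeh \cite{source} designed scale-free protocols that use
additional information exchange. Their main results
\cite[Theorems 1 and 2]{source} give global synchronization of at most
weakly unstable agents through a scheduled low-gain feedback. A constant
low gain gives semi-global synchronization
\cite[Theorems 3 and 4]{source}. The later paper \cite{linear} obtains
global results with linear protocols, but only for neutrally stable
agents, double integrators and certain mixtures of these.

The global proof in \cite{source} uses a Lyapunov function
$V=\chi\T P_{\eps(\chi)}\chi$ whose matrix moves with the state. It
treats separately the times at which $V$ increases and those at which it
does not. It bounds $V$ through $\mathscr{L}_1$ estimates and a
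nonlinear comparison equation. Convergence then requires a bound on the
term containing $\frac{d}{dt}P_{\eps(\chi)}$, which is imported from
\cite[Lemma 6.1]{shs}.

Several ingredients that we use come from the single-agent literature.
Scheduling over nested invariant ellipsoids appears in
\cite{wb,teel,megretski}, and it is classical that the scheduling
parameter is monotone along unperturbed trajectories. The parametric
equation behind the design, its solution by a Gramian, and the
associated trace identity belong to the approach of Zhou, Duan and Lin
\cite{zdl}; see \cite{xz} for a recent account and an extension. The
closest work in spirit is \cite{wsgs}, where low-gain methods keep the
state bounded under certain classes of sustained disturbances. The idea
of weighing the size of the Riccati solution against the decay rate
comes from that line of work. Bounded feedbacks of a different form that
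tolerate vanishing disturbances were constructed in \cite{ssy}.

In this paper, we keep the protocols and the error coordinates of
\cite{source} and replace the nonlinear analysis. Since
$P_\rho=O(\rho)$, a perturbation below one fixed threshold leaves
\emph{all} the nested ellipsoids invariant. The perturbation caused by
the network eventually stays below this threshold. From then on the
scheduling parameter is nondecreasing, so the closed-loop matrix of each
agent tends to a constant Hurwitz matrix. This argument
(Lemma~\ref{lem:key}) differentiates only quadratic forms with constant
matrices. It needs no case distinction, no nonlinear comparison
equation, no integrability of the perturbation and no derivative of the
gain. All the low-gain properties that it uses are proved below.

\subsection*{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
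and $\|w\|_1=\int_0^\infty\|w(t)\|\,dt$. Inequalities and monotonicity
for symmetric matrices refer to the semidefinite order, and $\otimes$ is
the Kronecker product. A matrix is Hurwitz if its eigenvalues have
negative real parts. A signal written without its agent index is the
column obtained by stacking over all agents.

A weighted directed graph on $\{1,\ldots,N\}$ is given by numbers
$a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from
$j$ to $i$. Its Laplacian $L$ is defined by
$(Lv)_i=\sum_j a_{ij}(v_i-v_j)$.

\section{Problem formulation}

We use the setting of \cite{source}. The agents and the exosystem are
\begin{equation}\label{mas}
\begin{aligned}
\dot x_i&=Ax_i+B\sigma(u_i), & y_i&=Cx_i,\quad i=1,\ldots,N,\\
\dot x_r&=Ax_r, & y_r&=Cx_r,
\end{aligned}
\end{equation}
where $x_i,x_r\in\R^n$, $u_i\in\R^m$, and $\sigma$ clips each component
to $[-1,1]$. The case $C=I$ is called \emph{full-state coupling}, and
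the general case \emph{partial-state coupling}.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. The agents
are at most weakly unstable: no eigenvalue of $A$ has positive real
part.
\end{assumption}

Let $\mathscr{C}$ be a nonempty set of agents, with $\iota_i=1$ for
$i\in\mathscr{C}$ and $\iota_i=0$ otherwise. Agent $i$ knows $\iota_i$
and receives
\begin{align}
\bar\zeta_i&=\sum_{j=1}^N a_{ij}(y_i-y_j)+\iota_i(y_i-y_r),
\label{zbar}\\
\hat\zeta_i&=\sum_{j=1}^N a_{ij}(\xi_i-\xi_j),\label{zhat}
\end{align}
where $\xi_j$ is generated by the protocol of agent $j$. The goal is
\emph{regulated state synchronization}:
\begin{equation}\label{goal}
\tilde x_i:=x_i-x_r\to0\quad\text{as }t\to\infty,\qquad i=1,\ldots,N.
\end{equation}

\begin{definition}
The set $\GG$ consists of the graphs on $N$ nodes in which every node
belongs to $\mathscr{C}$ or is reached from $\mathscr{C}$ by a directed
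path.
\end{definition}

Put $\tilde L=L+\diag\{\iota_i\}$. Then
$\bar\zeta=(\tilde L\otimes C)\tilde x$, and the vectors
$\hat\zeta_i+\iota_i\xi_i$ stack to $(\tilde L\otimes I)\xi$.

For a graph in $\GG$, every eigenvalue $\lambda$ of $\tilde L$ has
positive real part. To recall why, scale an eigenvector $v$ so that an
entry of largest modulus equals $1$. Whenever $v_i=1$,
\[
\re\lambda=\iota_i+\sum_j a_{ij}(1-\re v_j).
\]
If $\re\lambda\leq0$, this forces $\iota_i=0$, and $v_j=1$ for all $j$
with $a_{ij}>0$. Following a path backwards to $\mathscr{C}$ gives a
contradiction. Hence, under Assumption~\ref{ass},
\begin{equation}\label{M}
M:=I\otimes A-\tilde L\otimes I\quad\text{is Hurwitz},
\end{equation}
because its eigenvalues are $\mu-\lambda$, with $\mu$ an eigenvalue of
$A$ and $\lambda$ an eigenvalue of $\tilde L$.

\begin{problem}[Scalable global synchronization]\label{pg}
From $(A,B,C)$ alone, design a protocol
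\[
\dot x_{c,i}=f(x_{c,i},\bar\zeta_i,\hat\zeta_i,\iota_i),\quad
u_i=g(x_{c,i}),\quad \xi_i=H_cx_{c,i},
\]
that achieves \eqref{goal} for every $N$, every graph in $\GG$, and all
initial states of the agents, the exosystem and the protocols.
\end{problem}

\begin{problem}[Scalable semi-global synchronization]\label{ps}
From $(A,B,C)$ alone, design linear protocols of the same form, indexed
by $\eps\in(0,1]$, with the following property. Given $N$, a graph in
$\GG$, and compact sets of initial states for the agents, the exosystem
and the protocols, there is an $\eps^*>0$ such that \eqref{goal} holds
for all these initial states and all $\eps\in(0,\eps^*]$.
\end{problem}

\section{Scalable global regulated state synchronization under input
saturation}

We first treat full-state coupling. Partial-state coupling will only add
one stable linear error equation.

\subsection{Full-state coupling}

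The protocol of \cite{source} exchanges $\xi_i=\chi_i$ and reads
\begin{equation}\label{full}
\dot\chi_i=A\chi_i+Bu_i+\bar\zeta_i-\hat\zeta_i-\iota_i\chi_i,
\end{equation}
with the scheduled feedback
\begin{equation}\label{fb}
\begin{aligned}
u_i&=-B\T P_{\eps(\chi_i)}\chi_i,\\
\eps(z)&=\max\{\rho\in(0,1]:V_\rho(z)\leq1\}.
\end{aligned}
\end{equation}
Here
\[
V_\rho(z)=\tau_\rho\,z\T P_\rho z,\qquad \tau_\rho=\tr(B\T P_\rho B),
\]
and $P_\rho\geq0$ solves
\begin{equation}\label{are}
A\T P_\rho+P_\rho A-P_\rho BB\T P_\rho+\rho P_\rho=0.
\end{equation}
In terms of $A_\rho=A-BB\T P_\rho$, this equation is
\begin{equation}\label{lyap}
A_\rho\T P_\rho+P_\rho A_\rho=-\rho P_\rho-P_\rho BB\T P_\rho.
\end{equation}

\begin{definition}
A family $P_\rho\geq0$, $\rho\in(0,1]$, of solutions of \eqref{are} is
\emph{admissible} if it is continuous and nondecreasing in $\rho$ and
every $A_\rho$ is Hurwitz.
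\end{definition}

\begin{remark}
In \cite{source}, $P_\rho$ is called the unique solution of \eqref{are}.
This needs interpretation, since $0$ is always a solution. If all
eigenvalues of $A$ are on the imaginary axis, the intended matrix is the
unique positive definite solution \cite{zdl}, which is the admissible
family constructed below. If $A$ has a stable eigenvalue, as
Assumption~\ref{ass} permits, there is no positive definite solution for
small $\rho$. Working with an arbitrary admissible family covers both
situations.
\end{remark}

\begin{lemma}\label{lem:P}
Under Assumption~\ref{ass}, an admissible family exists. For every
admissible family there is a $c>0$ such that $\tau_\rho\leq c\rho$ and
$\|P_\rho\|\leq c\rho$ on $(0,1]$. In particular,
\begin{equation}\label{rate}
V_\rho(z)\leq c^2\rho^2\|z\|^2.
\end{equation}
\end{lemma}

For the positive definite family just mentioned, the bounds are
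immediate from \cite{zdl}, as $P_\rho$ is rational in $\rho$ and tends
to $0$ with $\rho$. We give a direct proof of the general case.

\begin{proof}
\emph{Existence.} Choose coordinates with $A=\diag\{A_s,A_o\}$, where
$A_s$ is Hurwitz and the eigenvalues of $A_o$ are on the imaginary axis.
Either block may be absent. If $B_o$ is the lower block of $B$, then
$(A_o,B_o)$ is controllable. Thus
\[
W_\rho=\int_0^\infty \mathrm{e}^{-\rho t}\,\mathrm{e}^{-A_ot}
B_oB_o\T\mathrm{e}^{-A_o\T t}\,dt
\]
is positive definite, continuous and nonincreasing in $\rho$, and
$A_oW_\rho+W_\rho A_o\T+\rho W_\rho=B_oB_o\T$. Hence
$P_\rho=\diag\{0,W_\rho^{-1}\}$ is a continuous nondecreasing solution
of \eqref{are}. The matrix $A_\rho$ is block triangular, with Hurwitz
diagonal blocks $A_s$ and $-W_\rho(A_o\T+\rho I)W_\rho^{-1}$.

\emph{Bounds.} Take any admissible family. By \eqref{are}, $\ker P_\rho$
is $A$-invariant. In an orthonormal basis adapted to this kernel,
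$P_\rho=\diag\{0,\hat P\}$ with $\hat P>0$, and $A$ is block upper
triangular. Its lower diagonal block $\hat A$ has $\tr\hat A\leq0$.
Multiplying the lower diagonal block of \eqref{are} by $\hat P^{-1}$ and
taking the trace gives
\[
\tau_\rho=2\tr\hat A+\rho\rank P_\rho\leq n\rho.
\]
By the Lyapunov test for stabilizability \cite{boyd}, there is an $X>0$
with $Y:=BB\T-AX-XA\T>0$. Also,
$-(A\T P_\rho+P_\rho A)\leq\rho P_\rho\leq\rho P_1$ by \eqref{are}.
Therefore
\begin{align*}
\lambda_{\min}(Y)\|P_\rho\|\leq\tr(YP_\rho)
&=\tau_\rho-\tr\big(X(A\T P_\rho+P_\rho A)\big)\\
&\leq\rho\big(n+\tr(XP_1)\big).\qedhere
\end{align*}
\end{proof}

From now on, fix an admissible family. By \eqref{rate} and continuity,
the maximum in \eqref{fb} exists. We have
\begin{align}
V_\rho(z)\leq1\quad&\Longleftrightarrow\quad\eps(z)\geq\rho,
\label{level}\\
V_\rho(z)=1\quad&\Longrightarrow\quad P_{\eps(z)}z=P_\rho z.
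\label{boundary}
\end{align}
The first statement is monotonicity in $\rho$. For the second, note that
$\eps(z)\geq\rho$ and $V_{\eps(z)}(z)\leq1$. Neither of the two positive
nondecreasing factors of $V_\rho(z)$ can then grow between $\rho$ and
$\eps(z)$. So $z\T(P_{\eps(z)}-P_\rho)z=0$, and the matrix in
parentheses is positive semidefinite.

The feedback never saturates, because
\begin{equation}\label{nosat}
\|B\T P_\rho z\|^2\leq\|B\T P_\rho^{1/2}\|^2\,z\T P_\rho z
\leq V_\rho(z),
\end{equation}
which is at most $1$ for $\rho=\eps(z)$.

\begin{remark}[Existence of solutions]\label{rem:exist}
The map $z\mapsto P_{\eps(z)}z$ is continuous. Indeed, let $z_k\to z$
and consider any subsequence along which $\eps(z_k)$ has a limit $\rho$.
Then $\rho>0$ by \eqref{rate}, and $V_\rho(z)\leq1$. If $\rho=1$, then
$\eps(z)=1$. If $\rho<1$, then $V_{\eps(z_k)}(z_k)=1$ for large $k$, so
\eqref{boundary} applies at $z$. In both cases
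$P_{\eps(z_k)}z_k\to P_\rho z=P_{\eps(z)}z$. The closed loops of this
section thus have $C^1$ solutions from every initial state, by Peano's
theorem. These extend to $[0,\infty)$, as they solve linear equations
driven by the bounded inputs $u_i$. Our results hold for every such
solution.
\end{remark}

The next lemma contains the entire nonlinear stability argument.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass} hold and let $P_\rho$ be admissible. If
$d:[0,\infty)\to\R^n$ is continuous and tends to $0$, then every
solution of
\[
\dot z=A_{\eps(z)}z+d
\]
tends to $0$.
\end{lemma}

\begin{proof}
Choose $t_0$ such that $2c\|d(t)\|<1$ for $t\geq t_0$, and fix
$\rho\in(0,1]$. At any time $t\geq t_0$ with $V_\rho(z(t))=1$, we have
$\dot z=A_\rho z+d$ by \eqref{boundary}. At such a time, \eqref{lyap},
the Cauchy--Schwarz inequality and \eqref{rate} give
\[
\frac{d}{dt}V_\rho(z)\leq-\rho+2\sqrt{V_\rho(d)}
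\leq-\rho\,(1-2c\|d\|)<0.
\]
So if $V_\rho(z)\leq1$ at some time $s\geq t_0$, this remains true at
all later times. Taking $\rho=\eps(z(s))$ and using \eqref{level}, we
see that $\eps(z(t))$ is nondecreasing on $[t_0,\infty)$.

Consequently $\eps(z(t))$ has a limit $\bar\rho\in(0,1]$, and
$A_{\eps(z(t))}$ tends to the Hurwitz matrix $A_{\bar\rho}$. Let $H>0$
solve $A_{\bar\rho}\T H+HA_{\bar\rho}=-3I$. For large $t$,
\[
\frac{d}{dt}\,z\T Hz\leq-2\|z\|^2+2z\T Hd
\leq-\frac{z\T Hz}{\|H\|}+\|Hd\|^2.
\]
Since $d\to0$, it follows that $z\to0$.
\end{proof}

\begin{theorem}\label{thm1}
Let the MAS \eqref{mas}--\eqref{zhat} satisfy Assumption~\ref{ass} with
$C=I$. Then Problem~\ref{pg} is solvable. Specifically, for any
admissible family, the protocol \eqref{full}, \eqref{fb} achieves
\eqref{goal} for every $N$, every graph in $\GG$ and all initial states.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm1}]
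By \eqref{nosat}, $\sigma(u_i)=u_i$. With $e=\tilde x-\chi$, the closed
loop is therefore
\begin{equation}\label{chi}
\dot\chi_i=A\chi_i+Bu_i+w_i,
\end{equation}
where
\begin{equation}\label{err1}
w=(\tilde L\otimes I)e,\qquad \dot e=Me.
\end{equation}
By \eqref{M}, $e$ and $w$ tend to $0$. Lemma~\ref{lem:key}, with
$z=\chi_i$ and $d=w_i$, gives $\chi_i\to0$. Hence
$\tilde x=\chi+e\to0$.
\end{proof}

\subsection{Partial-state coupling}

Choose $K$ so that $A-KC$ is Hurwitz. The protocol of \cite{source}
combines the feedback \eqref{fb} with
\begin{equation}\label{partial}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B\hat\zeta_{i2}
 +K(\bar\zeta_i-C\hat x_i)+\iota_iBu_i,\\
\dot\chi_i&=A\chi_i+Bu_i+\hat x_i-\hat\zeta_{i1}-\iota_i\chi_i,
\end{aligned}
\end{equation}
where $\hat\zeta_{i1}$ and $\hat\zeta_{i2}$ are the signals \eqref{zhat}
formed from $\xi_{i1}=\chi_i$ and $\xi_{i2}=u_i$.

Here $u_i$ is nonlinear in the protocol state, whereas Problem~\ref{pg}
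asks for a linear $\xi_i$. A change of variables removes this mismatch.
Replace $\hat x$ by $w=\hat x-(\tilde L\otimes I)\chi$. The terms
containing $u$ cancel in $\dot w$, and \eqref{partial} becomes
\begin{equation}\label{partial2}
\begin{aligned}
\dot w_i&=(A-KC)w_i+K\bar\zeta_i-\hat\zeta_i-\iota_i\xi_i,\\
\dot\chi_i&=A\chi_i+Bu_i+w_i,\qquad \xi_i=KC\chi_i+w_i.
\end{aligned}
\end{equation}
This realization has the required form, with $\xi_i\in\R^n$.

\begin{theorem}\label{thm2}
Let the MAS \eqref{mas}--\eqref{zhat} satisfy Assumption~\ref{ass}. Then
Problem~\ref{pg} is solvable. Specifically, for any admissible family
and any $K$ with $A-KC$ Hurwitz, each of the protocols \eqref{partial}
and \eqref{partial2}, with the feedback \eqref{fb}, achieves
\eqref{goal} for every $N$, every graph in $\GG$ and all initial states.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The change of variables is invertible, so it suffices to treat
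\eqref{partial}. Again $\sigma(u_i)=u_i$. Put $e=\tilde x-\chi$ and
$\bar e=(\tilde L\otimes I)\tilde x-\hat x$. The first line of
\eqref{partial} stacks to
\[
\dot{\hat x}=(I\otimes A)\hat x+(\tilde L\otimes B)u
+(I\otimes KC)\bar e.
\]
Thus \eqref{chi} holds with
\begin{equation}\label{err2}
\begin{gathered}
w=(\tilde L\otimes I)e-\bar e,\\
\dot e=Me+\bar e,\qquad
\dot{\bar e}=\big(I\otimes(A-KC)\big)\bar e.
\end{gathered}
\end{equation}
The system for $(e,\bar e)$ is block triangular with Hurwitz diagonal
blocks, so $e$ and $w$ tend to $0$. Lemma~\ref{lem:key} gives
$\chi\to0$, and hence $\tilde x\to0$.
\end{proof}

\section{Scalable semi-global regulated state synchronization under
input saturation}

The decomposition \eqref{chi} also gives the results of \cite{source} on
linear protocols.

\subsection{Full-state coupling}

For a constant $\eps\in(0,1]$, replace \eqref{fb} by
\begin{equation}\label{lin}
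\begin{gathered}
u_i=-B\T Q_\eps\chi_i,\\
A\T Q_\eps+Q_\eps A-Q_\eps BB\T Q_\eps+\eps I=0.
\end{gathered}
\end{equation}
We use the linear-quadratic regulator theorem \cite{tsh}. For a
stabilizable pair $(A,B)$, this equation has exactly one solution
$Q_\eps>0$, the matrix $A-BB\T Q_\eps$ is Hurwitz, and
\[
z_0\T Q_\eps z_0=\min_u\int_0^\infty\big(\eps\|z\|^2+\|u\|^2\big)\,dt
\]
subject to $\dot z=Az+Bu$, $z(0)=z_0$.

The well-known limit $Q_\eps\to0$ as $\eps\to0$ now follows from
Lemma~\ref{lem:P}. Indeed, under $u=-B\T P_\rho z$ the state is square
integrable, and \eqref{lyap} gives
$\int_0^\infty\|u\|^2dt\leq z_0\T P_\rho z_0$. Hence
$\limsup_{\eps\to0}z_0\T Q_\eps z_0\leq c\rho\|z_0\|^2$ for every
$\rho\in(0,1]$.

\begin{theorem}\label{thm3}
Let the MAS \eqref{mas}--\eqref{zhat} satisfy Assumption~\ref{ass} with
$C=I$. Then the protocol \eqref{full}, \eqref{lin} solves
Problem~\ref{ps}.
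\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix the graph and the compact sets, and first remove $\sigma$ from the
closed loop. Then \eqref{chi} and \eqref{err1} hold. Since $M$ and
$A-BB\T Q_\eps$ are Hurwitz, $\tilde x\to0$.

The signal $w$ is the output of a stable linear system that does not
involve $\eps$. So there is an $R$, independent of $\eps$, with
$\|\chi_i(0)\|+\|w_i\|_1\leq R$ for all $i$ and all the given initial
states. By \eqref{lin}, $v=\chi_i\T Q_\eps\chi_i$ satisfies
\[
\dot v\leq2\chi_i\T Q_\eps w_i\leq2\sqrt v\,\|Q_\eps\|^{1/2}\|w_i\|.
\]
Integrating the resulting bound on $\frac{d}{dt}\sqrt{v+\delta}$ and
letting $\delta\downarrow0$ gives $\sqrt v\leq\|Q_\eps\|^{1/2}R$. Thus
\[
\|u_i(t)\|\leq\|B\|\,\|Q_\eps\|\,R\qquad\text{for all }t\geq0.
\]
Choose $\eps^*$ so that the right-hand side is at most $1$ for
$\eps\leq\eps^*$. The trajectory then also solves the closed loop with
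saturation. It is the only solution of that loop, because $\sigma$ is
Lipschitz.
\end{proof}

\subsection{Partial-state coupling}

\begin{theorem}\label{thm4}
Let the MAS \eqref{mas}--\eqref{zhat} satisfy Assumption~\ref{ass}, and
let $A-KC$ be Hurwitz. Then the protocol \eqref{partial}, or its
realization \eqref{partial2}, with the feedback \eqref{lin} solves
Problem~\ref{ps}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm4}]
With $\sigma$ removed, \eqref{chi} and \eqref{err2} hold. The system
\eqref{err2} is stable and does not involve $\eps$. In either
realization, its initial state is an $\eps$-independent linear function
of the given initial states. The proof of Theorem~\ref{thm3} therefore
applies with \eqref{err2} in place of \eqref{err1}.
\end{proof}

\section{Example}

The constants can be computed by hand for the triple integrator
simulated in \cite{source}, where
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\quad
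B=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad
C=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
We may take $K=(3,\,3,\,1)\T$. The positive definite solution of
\eqref{are} is
\[
P_\rho=\begin{pmatrix}
\rho^5&2\rho^4&\rho^3\\
2\rho^4&5\rho^3&3\rho^2\\
\rho^3&3\rho^2&3\rho
\end{pmatrix},
\]
and $A_\rho$ has characteristic polynomial $(s+\rho)^3$. Since
$\tau_\rho=3\rho$ and $\|P_\rho\|\leq\tr P_\rho\leq9\rho$,
Lemma~\ref{lem:P} holds with $c=9$. Once $\|w_i\|$ stays below $1/18$,
the scheduling parameter of agent $i$ can no longer decrease. The graph,
the number of agents and the initial states determine when this happens,
but the threshold does not depend on them.

\end{document}
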